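\documentclass{article}
\usepackage{a4,amssymb,amsmath}

\def\eins{\mathbf{1}}
\def\T{^{\sf T}}
\def\mT{^{\sf -T}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\Pol}{{\mathbb P}}
\newcommand{\EE}{{\cal E}}
\newcommand{\cc}{{\bf c}}
\newcommand{\ii}{{\rm i}}
\newcommand{\diag}{\,\mbox{diag}}
\newcommand{\qed}{\qquad\mbox{$\square$}}

\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corol}{Corollary}[section]

\begin{document}
\title{Variable-Stepsize Peer Triplets:\\
An Order Barrier for Contractivity\\ and A-Stability at Every Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a discretized optimal control problem, the optimizer chooses the control freely at every stage.
We ask whether it can use this freedom to feed energy into a Peer discretization of a conservative system.
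We study the variable-stepsize Peer triplets of Lang and Schmitt, whose standard method has a fixed lower triangular matrix $A$, a fixed nonsingular diagonal matrix $K$, and local orders $r$ and $q$ for state and adjoint.
On every non-uniform periodic grid on which such a method is strongly zero-stable, arbitrarily small controls cause exponential growth for $y'=\ii uy$, unless $\max\{r,q\}\le3$ and $\min\{r,q\}\le2$.
For $r,q\ge3$ this also happens on uniform grids.
The barrier is sharp: we give a 3-stage triplet of orders $(3,2)$ which is contractive for nonlinear dissipative problems whenever all stepsize ratios are at most two.
There is no such barrier for A-stability.
For every $r\ge2$, we construct an A-stable triplet of orders $(r,r)$ with $O(r)$ stages, positive weights and nodes in $(0,1)$.
It is contractive on all grids for dissipative linear problems whose matrix is constant within each step.
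We also show that $s$ stages allow only $r+q\le s+2$, so that methods with $r=q=s-1$ do not exist for $s\ge5$.
\end{abstract}

\section{Introduction}
Implicit Peer two-step methods have been designed in \cite{LS24,LS25} for optimal control problems
\begin{align}
\mbox{minimize } C\big(y(T)\big)&\\
\mbox{subject to } y'(t)=&\,f\big(y(t),u(t)\big),\quad u(t)\in U_{ad},\quad y(0)=y_0.
\end{align}
A Peer triplet combines a standard method for the inner grid with a starting and an end method.
Its state and its discrete adjoint both have high stage order, although the stages of the standard method are computed one after the other.
In order to handle variable stepsizes, Lang and Schmitt \cite{LS24} keep two of the three coefficient matrices of the standard method fixed and let only the third one depend on the stepsize ratio.
\par
The stability of these methods has been judged by zero-stability and by the test equation $y'=\lambda y$.
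In the first-discretize-then-optimize approach, however, the value of the control at each stage is an independent variable of the optimizer.
Consider the simplest conservative bilinear system,
\begin{align}\label{test}
 y'(t)=\ii\,u(t)\,y(t),\quad y(0)=1,\quad u(t)\in[-M,M],
\end{align}
with $y(t)\in{\mathbb C}\cong\R^2$.
Every control leads to $|y(T)|=1$.
Our question is: {\em for which orders can a Peer triplet prevent the optimizer from increasing the norm of the discrete state?}
This is a question of AN-stability \cite{BB79,Bu87}.
For initial value problems that notion may seem overly cautious, since it admits coefficients which oscillate within one step.
In optimal control, such coefficients are feasible points of the discrete problem.
\par
Let $r$ and $q$ be the local orders for state and adjoint, so that the stage orders are $r-1$ and $q-1$.
For standard methods with a fixed lower triangular matrix $A$ and a fixed nonsingular diagonal matrix $K$, we prove the following.
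\begin{itemize}
\item Let the method be strongly zero-stable on a periodic grid with stepsizes of size $h$.
Assume that $\min\{r,q\}\ge3$, or that $\max\{r,q\}\ge4$ and the grid is not uniform.
Then, for small $Mh$ and $h/T$, some feasible control in \eqref{test} gives $|y_h(T)|\ge\exp(\delta M^2Th)$ with a constant $\delta>0$ (Theorem~\ref{TBar}).
This covers all triplets in \cite{LS24,LS25}.
\item The remaining maximal pairs $(3,2)$ and $(2,3)$ are attained with three stages (Theorem~\ref{TDrei} and Corollary~\ref{CExact}).
\item For every $r\ge2$, there is an A-stable triplet of orders $(r,r)$ with positive weights and $O(r)$ stages.
It satisfies $|y_h(T)|\le1$ in \eqref{test} on every grid, provided that the control is constant within each step (Theorem~\ref{TEmb} and Corollary~\ref{CAstab}).
\item Any standard method with $r,q\le s$ has $s\ge r+q-2$ stages (Theorem~\ref{TStage}).
\end{itemize}
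\par
The closest earlier work is \cite{LS26}, which proves norm estimates for variable-stepsize Peer methods for test equations with $\lambda$ in a sector and applies them to semi-linear problems with a fixed stiff part.
Criteria for the A-stability of Peer methods are given in \cite{Sch15}.
The best stability angle of a triplet with positive weights in \cite{LS24,LS25} is $83.74^\circ$.
The only A-stable triplet there has weights of both signs and nodes outside $[0,1]$, and the computer searches in \cite[Section~5.4]{LS24} suggested that A-stability requires this.
Our construction shows that it does not if more stages are allowed.
A parameter count in \cite[Section~3.2]{LS24} led to the expectation that $r=q=s-1$ is impossible for $s\ge6$.
For nonsingular $K$, Theorem~\ref{TStage} proves this and excludes $s=5$ as well.
\par
Concerning nonlinear stability, Hairer \cite{Ha80} showed that algebraically stable diagonally implicit Runge-Kutta methods have order four at most.
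Multivalue methods can have higher stage order than such one-step methods, and Hewitt and Hill \cite{HH10} reached stage order three on uniform grids.
Second-order two-step methods which are contractive on variable grids go back to \cite{DLN83}.
For Runge-Kutta methods, it is well known that algebraic stability and high order force simplifying assumptions \cite[Section~IV.13]{HW}.
Our barrier comes from a related effect, combined with the storage functions of Willems \cite{Wi72}.
The new point is that the energy stored between two steps by a polynomial solution must be independent of the stepsize, and yet scales with a power of it.
\par
Section~\ref{SOrd} restates the order conditions and bounds the number of stages.
The barrier is proved in Section~\ref{SPas} and attained in Section~\ref{SDrei}.
The A-stable triplets are constructed in Section~\ref{SAst}, and Section~\ref{SSum} gives a summary.
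Throughout, {\em order} refers to the local order conditions of \cite{LS24}.

\section{Peer triplets with variable stepsizes}\label{SOrd}
\subsection{Order conditions in polynomial form}
Let $\cc=(c_1,\ldots,c_s)\T$ be a vector of distinct real nodes, $t_{n+1}=t_n+h_n$, and $\sigma_n=h_n/h_{n-1}$.
With $F(Y_n,U_n)=\big(f(Y_{nj},U_{nj})\big)_{j=1}^s$, a Peer triplet reads
\begin{align}\notag
 A_0Y_0=&\,a\otimes y_0+h_0K_0F(Y_0,U_0),\\\label{Peer}
 AY_n=&\,B(\sigma_n)Y_{n-1}+h_nKF(Y_n,U_n),\quad 1\le n<N,\\\notag
 A_NY_N=&\,B(\sigma_N)Y_{N-1}+h_NK_NF(Y_N,U_N),\qquad y_h(T)=w\T Y_N.
\end{align}
Kronecker products with the identity of the state space are suppressed.
The matrices $A_0,A,A_N$ and $K=\diag(\kappa_1,\ldots,\kappa_s)$ are always assumed to be real and nonsingular.
As in \cite{LS24},
\begin{align}\label{norm}
 \eins\T A\eins=1,\quad a=A_0\eins,\quad w=A_N\T\eins,\qquad\eins=(1,\ldots,1)\T.
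\end{align}
We will say explicitly where $A$ is required to be lower triangular.
\par
Let $\Pol_k$ be the space of real polynomials of degree less than $k$.
Polynomials act on vectors componentwise.
The standard method $(A,B(\sigma),K)$ has {\em orders $(r,q)$}, $1\le r,q\le s$, if
\begin{align}\label{OBv}
 \Phi(\varphi):=A\varphi(\cc)-K\varphi'(\cc)=&\,B(\sigma)\,\varphi\big((\cc-\eins)/\sigma\big),&&\varphi\in\Pol_r,\\\label{OBa}
 \Psi(\psi):=A\T\psi(\cc)+K\psi'(\cc)=&\,B(\sigma)\T\psi(\eins+\sigma\cc),&&\psi\in\Pol_q,
\end{align}
for all $\sigma$ in a set $\Sigma\subset(0,\infty)$ with at least two elements.
Only grids with ratios in $\Sigma$ are considered.
Inserting monomials gives the matrix conditions of \cite[Section~3.1]{LS24}.
In particular, $A\eins=B(\sigma)\eins$ and $\eins\T A=\eins\T B(\sigma)$.
\par
Our negative results use nothing about the boundary methods beyond \eqref{norm}.
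Our constructions have $K_0=K_N=K$, and then the order conditions for the boundary methods are
\begin{align}\label{OB0}
 &A_0\varphi(\cc)-K\varphi'(\cc)=\varphi(0)\,a,\qquad A_0\T\psi(\cc)=A\T\psi(\cc),\\\label{OBN}
 &A_N\T\psi(\cc)+K\psi'(\cc)=\psi(1)\,w,\qquad A_N\varphi(\cc)=A\varphi(\cc),\qquad w\T\varphi(\cc)=\varphi(1),
\end{align}
for $\varphi\in\Pol_r$ and $\psi\in\Pol_q$.
\par
The following statement is a form of \cite[Lemma~3.1]{LS24}.
We include the short argument.
\begin{lemma}\label{LFlux}
A standard method of orders $(r,q)$ satisfies, for $\varphi\in\Pol_r$ and $\psi\in\Pol_q$,
\begin{align}\label{flux}
 \psi(\cc)\T\Phi(\varphi)=(\varphi\psi)(0),\qquad
 \varphi(\cc)\T\Psi(\psi)=(\varphi\psi)(1),\\\label{quad}
 \eins\T K(\varphi\psi)'(\cc)=(\varphi\psi)(1)-(\varphi\psi)(0).
\end{align}
\end{lemma}
{\bf Proof:}
Evaluating $(\cc^i)\T B(\sigma)(\cc-\eins)^j$, $i<q$, $j<r$, by \eqref{OBv} and by \eqref{OBa} gives
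\[ \sigma^{i+j}\,(\cc^i)\T\Phi(t^j)=\big((\cc-\eins)^j\big)\T\Psi\big((t-1)^i\big).\]
Since this holds for two positive ratios, both sides vanish for $i+j>0$.
For $i=j=0$, they equal $\eins\T A\eins=1$.
This proves \eqref{flux}, and \eqref{quad} is the difference of these two identities.
\qed
\par
With the flip permutation $\Pi$, the {\em reflected method} is defined by
\begin{align}\label{refl}
 \cc^\ast=\Pi(\eins-\cc),\quad A^\ast=\Pi A\T\Pi,\quad K^\ast=\Pi K\Pi,\quad B^\ast(\sigma)=\Pi B(1/\sigma)\T\Pi.
\end{align}
The substitution $t\mapsto1-t$ interchanges \eqref{OBv} and \eqref{OBa}.
Hence, the reflected method has orders $(q,r)$ for the reciprocal ratios, and $A^\ast$ is lower triangular if $A$ is.

\subsection{The number of stages}
\begin{theorem}\label{TStage}
A standard method of orders $(r,q)$ with lower triangular $A$ and nonsingular diagonal $K$ has $s\ge r+q-2$ stages.
In particular, $r=q=s-1$ implies $s\le4$.
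\end{theorem}
{\bf Proof:}
Assume $r+q\ge s+3$, which implies $r\ge3$, and let $\pi(t)=\prod_{j=1}^s(t-c_j)$.
For $k\in\{r-2,r-1\}$, write $\pi=\varphi\psi$ with
\[ \varphi=\prod_{j\le k}(t-c_j)\in\Pol_r,\qquad\psi=\prod_{j>k}(t-c_j)\in\Pol_q.\]
The vector $\psi(\cc)$ is supported on the indices $j\le k$, and $\varphi(\cc)$ on $j>k$.
Hence $\psi(\cc)\T A\varphi(\cc)=0$, and the first identity in \eqref{flux} becomes
\[ -\sum_{j\le k}\kappa_j\pi'(c_j)=\pi(0).\]
Subtracting the equations for the two values of $k$ yields $\kappa_{r-1}\pi'(c_{r-1})=0$.
This is impossible, since $K$ is nonsingular and the nodes are distinct.
\qed
\par
The 4-stage triplets of \cite{LS24} attain this bound.

\section{Passivity and the order barrier}\label{SPas}
\subsection{Periodic schemes and their energy}
In this subsection and the next, there are no boundary steps, and all coefficients may vary with $n\in\Z$.
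For a polynomial $\varphi$, we write $\varphi_n=\varphi(t_n\eins+h_n\cc)$ and $\varphi'_n=\varphi'(t_n\eins+h_n\cc)$.
A {\em periodic scheme of order $r\ge1$} is a sequence $(h_n,A_n,B_n,K_n)_{n\in\Z}$ of some period $L$, with nonsingular $A_n$ and nonsingular diagonal $K_n$, such that for all $\varphi\in\Pol_r$
\begin{align}\label{P1}
 &A_n\varphi_n-B_n\varphi_{n-1}=h_nK_n\varphi_n',\\\label{P2}
 &\eins\T A_n=\eins\T B_{n+1},\qquad\eins\T A_n\varphi_n=\varphi(t_{n+1}).
\end{align}
A standard method of orders $(r,q)$ on a periodic grid is such a scheme, by \eqref{OBv}, \eqref{OBa} and \eqref{flux} with $\psi=1$.
\par
The scheme is {\em strongly zero-stable} if one is a simple eigenvalue of $A_L^{-1}B_L\cdots A_1^{-1}B_1$ and all other eigenvalues lie in the open unit disc.
The weighted norm estimates in \cite[Section~4]{LS24} are designed to guarantee this property.
We call the scheme {\em passive} if
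\begin{align}\label{Qdef}
 Q(\xi):=\sum_{n\in\Z}\xi_n\T\big(A_n\xi_n-B_n\xi_{n-1}\big)\ge0
\end{align}
for every finitely supported sequence of vectors $\xi_n\in\R^s$.
A sequence which violates \eqref{Qdef} can be converted into a harmful control.
The use of small imaginary coefficients for such a purpose is classical, see \cite{BB79}.
\begin{lemma}\label{LGrow}
Let a periodic scheme be strongly zero-stable, but not passive.
Then, after replacing $L$ by a multiple, there are real diagonal matrices $\Theta_1,\ldots,\Theta_L$ and positive constants $\vartheta,\varepsilon_0,\nu_0$ such that
\[ {\cal M}(\varepsilon):=(A_L-\ii\varepsilon K_L\Theta_L)^{-1}B_L\cdots(A_1-\ii\varepsilon K_1\Theta_1)^{-1}B_1\]
satisfies
\begin{align}\label{grow}
 \big|\eins\T A_L\,{\cal M}(\varepsilon)^\nu\eins\big|\ge\exp(\vartheta\nu\varepsilon^2/4),\qquad0<\varepsilon\le\varepsilon_0,\quad\nu\ge\nu_0.
\end{align}
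\end{lemma}
{\bf Proof:}
Choose $\xi$ with $\vartheta:=-Q(\xi)>0$.
Shifting $\xi$ by whole periods and enlarging $L$, we may assume that it is supported in $\{1,\ldots,L-1\}$.
Define $\Theta_n$ by
\[ K_n\Theta_n\eins=A_n\xi_n-B_n\xi_{n-1},\quad n=1,\ldots,L.\]
The solution of $(A_n-\ii\varepsilon K_n\Theta_n)Y_n=B_nY_{n-1}$, $Y_0=\eins$, has the expansion
\[ Y_n=\eins+\ii\varepsilon\xi_n+\varepsilon^2\eta_n+O(\varepsilon^3),\qquad
 A_n\eta_n-B_n\eta_{n-1}=-K_n\Theta_n\xi_n,\quad\eta_0=0.\]
Multiply the recursion for $\eta_n$ by $\eins\T$ and sum over $n$.
The left-hand side telescopes by \eqref{P2}, and $\eins\T K_n\Theta_n\xi_n=\xi_n\T K_n\Theta_n\eins$.
With $l\T:=\eins\T A_L$ and $\xi_L=0$, we obtain
\begin{align}\label{bump}
 {\cal M}(\varepsilon)\eins=\eins+\varepsilon^2\eta_L+O(\varepsilon^3),\qquad l\T\eta_L=-Q(\xi)=\vartheta.
\end{align}
By \eqref{P2}, $l\T{\cal M}(0)=l\T$ and $l\T\eins=1$.
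The simple eigenvalue one continues analytically to an eigenvalue $\varrho$ of ${\cal M}(\varepsilon)$ with left eigenvector $l\T+O(\varepsilon)$.
Multiplying \eqref{bump} by this vector shows that $\varrho=1+\vartheta\varepsilon^2+O(\varepsilon^3)$.
\par
Let $P$ be the spectral projector for $\varrho$.
On the range of $I-P$, the powers of ${\cal M}(\varepsilon)$ and the inverse of ${\cal M}(\varepsilon)-\varrho I$ are bounded uniformly for small $\varepsilon$.
Since $({\cal M}(\varepsilon)-\varrho I)\eins=O(\varepsilon^2)$, it follows that $(I-P)\eins=O(\varepsilon^2)$, and hence
\[ l\T{\cal M}(\varepsilon)^\nu\eins=\varrho^\nu\big(1+O(\varepsilon^2)\big)+O(\varepsilon^2)\]
uniformly in $\nu$.
For small $\varepsilon$, the modulus is at least $\exp(\vartheta\nu\varepsilon^2/2-C\varepsilon^2)$ with some constant $C$.
This gives \eqref{grow} for $\nu\ge4C/\vartheta$.
\qed

\subsection{The structure of passive schemes}
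Let $\Phi_n(\varphi)=A_n\varphi(\cc)-K_n\varphi'(\cc)$.
The equations $\Phi_n(t^j)=0$, $1\le j\le k$, say that $A_n^{-1}K_n$, read as the matrix of a Runge-Kutta method, satisfies the simplifying assumption $C(k)$.
The purpose of the two-step structure is to obtain stage order $r-1$ without this assumption.
The next theorem shows that passivity removes almost all of this advantage.
No triangularity is assumed.
\begin{theorem}\label{TStruct}
Let a periodic scheme of order $r$ be passive.
Then $\Phi_n(t^k)=0$ for all $n$ in each of the following cases:
\par\noindent a) $1\le k\le r-3$;
\par\noindent b) $1\le k\le r-2$, and the scheme is a standard method on a non-uniform grid;
\par\noindent c) $1\le k\le\min\{r,q\}-1$, and the scheme is a standard method of orders $(r,q)$.
\end{theorem}
{\bf Proof:}
{\em Step 1: stored energy.}
For $x\in\R^s$, consider the infimum of $2Q(\xi)$ over all finitely supported $\xi$ with $\xi_n=x$ and $\xi_j=0$ for $j>n$.
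If the support is confined to a fixed finite interval, this infimum is a positive semidefinite quadratic form in $x$.
These forms decrease as the interval grows.
Hence, their limit has the form $x\T G_nx$ with a symmetric positive semidefinite matrix $G_n$, and $G_{n+L}=G_n$.
Appending $x$ to sequences which end with $\bar x$ at index $n-1$ shows that
\begin{align}\label{diss}
 \Delta_n(\bar x,x):=\bar x\T G_{n-1}\bar x+2x\T(A_nx-B_n\bar x)-x\T G_nx\ge0.
\end{align}
The gradient of a semidefinite quadratic form vanishes at its zeros.
Applying this at $(\bar x,x)$ and at $(\bar x,0)$ gives
\begin{align}\label{null1}
 \Delta_n(\bar x,x)=0\ &\Longrightarrow\ G_{n-1}\bar x=B_n\T x,\\\label{null2}
 \bar x\T G_{n-1}\bar x=0\ &\Longrightarrow\ G_{n-1}\bar x=0,\quad B_n\bar x=0.
\end{align}
\par
{\em Step 2: polynomial solutions.}
For $\varphi,\psi\in\Pol_r$, let $\Delta_n[\varphi,\psi]$ be the symmetric bilinear form belonging to \eqref{diss}, evaluated at $(\varphi_{n-1},\varphi_n)$ and $(\psi_{n-1},\psi_n)$.
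We also define
\[ g_n[\varphi,\psi]:=\varphi_{n-1}\T G_{n-1}\psi_{n-1}-(\varphi\psi)(t_n),\qquad
 \EE_n(\chi):=h_n\eins\T K_n\chi_n'-\chi(t_{n+1})+\chi(t_n),\]
where $\chi$ is any polynomial.
By \eqref{P1},
\begin{align}\label{bal}
 \Delta_n[\varphi,\psi]=g_n[\varphi,\psi]-g_{n+1}[\varphi,\psi]+\EE_n(\varphi\psi).
\end{align}
The numbers $g_n[(t-t_n)^i,(t-t_n)^j]$ are periodic in $n$.
We use induction on the statement
\[ (H_k):\qquad\Delta_n[\varphi,\psi]=g_n[\varphi,\psi]=0\quad\mbox{for all }\varphi\in\Pol_k,\ \psi\in\Pol_r,\ n\in\Z.\]
The nonnegative numbers $\Delta_n[1,1]=g_n[1,1]-g_{n+1}[1,1]$ sum to zero over a period.
Hence they vanish, and so does $\Delta_n[1,\psi]$.
By \eqref{null1} and \eqref{P2}, we have $G_{n-1}\eins=B_n\T\eins=A_{n-1}\T\eins$ and $g_n[1,\psi]=0$.
This is $(H_1)$.
\par
{\em Step 3: the next degree.}
Let $k$ be as in a), b) or c), and assume $(H_k)$.
By \eqref{bal},
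\begin{align}\label{exact}
 \EE_n(\chi)=0\quad\mbox{for }\deg\chi\le k+r-2.
\end{align}
In all three cases we have $\EE_n(t^{2k})=0$.
In a) and b) this follows from \eqref{exact}, and in c) from \eqref{quad}.
By $(H_k)$, the number
\[ \gamma_n:=g_n[t^k,t^k]=g_n[(t-t_n)^k,(t-t_n)^k]\]
is periodic in $n$, and \eqref{bal} gives $\gamma_n-\gamma_{n+1}=\Delta_n[t^k,t^k]\ge0$.
Therefore $\gamma_n=\gamma$ is constant, and $\Delta_n[\varphi,\psi]=0$ for all $\varphi\in\Pol_{k+1}$, $\psi\in\Pol_r$.
\par
Fix $n$, and let $\bar x$ and $x=h_n^k\cc^k$ be the stage vectors of $(t-t_n)^k$ in the steps $n-1$ and $n$.
Then $\Delta_n(\bar x,x)=0$, and $B_n\bar x=h_n^k\Phi_n(t^k)$ by \eqref{P1}.
Now \eqref{null1} yields
\begin{align}\label{scale}
 \gamma=\bar x\T G_{n-1}\bar x=x\T B_n\bar x=h_n^{2k}\,(\cc^k)\T\Phi_n(t^k).
\end{align}
If $\gamma=0$, then \eqref{null2} gives $\Phi_n(t^k)=0$ and $g_n[(t-t_n)^k,\psi]=0$ for all $\psi\in\Pol_r$.
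These are the assertion and the missing part of $(H_{k+1})$.
\par
{\em Step 4: $\gamma$ vanishes.}
In case c), this follows from \eqref{scale} and \eqref{flux}.
In case b), $\Phi_n=\Phi$ does not depend on $n$, and \eqref{scale} holds for two different stepsizes, which forces $\gamma=0$.
In case a), \eqref{exact} also gives $\EE_n(t^{2k+1})=0$.
Since $\Delta_n[t^k,t^{k+1}]=0$, the number $g_n[t^k,t^{k+1}]$ is independent of $n$ by \eqref{bal}.
On the other hand, $(H_k)$ implies
\[ g_n[t^k,t^{k+1}]=g_n[(t-t_n)^k,(t-t_n)^{k+1}]+(k+1)\,t_n\gamma.\]
The first term on the right is periodic and $t_n$ is unbounded.
Hence $\gamma=0$.
\qed

\subsection{The barrier for triangular methods}
\begin{theorem}\label{TBar}
Consider a Peer triplet whose standard method has orders $(r,q)$, a lower triangular matrix $A$ and a nonsingular diagonal matrix $K$.
Let $(\bar h_n)_{n\in\Z}$ be a periodic stepsize sequence with ratios in $\Sigma$.
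Assume that $\min\{r,q\}\ge3$, or that $\max\{r,q\}\ge4$ and the sequence is not constant.
\par\noindent
a) The standard method is not passive on this grid.
\par\noindent
b) Let it also be strongly zero-stable on this grid.
Then there are constants $\delta,\varepsilon_1,N_0>0$ with the following property.
If the triplet is applied to \eqref{test} with $h_n=h\bar h_n$, $0\le n\le N$, where $N\ge N_0$ and $0<Mh\le\varepsilon_1$, then there are stage controls $U_{nj}\in[-M,M]$ with
\begin{align}\label{gain}
 |y_h(T)|\ge\exp(\delta M^2Th),\qquad T=h_0+\ldots+h_N.
\end{align}
\end{theorem}
{\bf Proof:}
a) The reflected method \eqref{refl} on the grid $(\bar h_{-n})$ takes the value $Q(\xi)$ at the sequence $(\Pi\xi_{-n})$.
So reflection preserves passivity, and we may assume $r\ge q$.
If the method were passive, part b) or c) of Theorem~\ref{TStruct} would give $\Phi(t)=\Phi(t^2)=0$.
Let $\varphi=t(t-c_1)$ if $c_1\ne0$, and $\varphi=t$ otherwise.
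Then $\Phi(\varphi)=0$.
However, since $A$ is lower triangular and $c_1$ is a simple zero of $\varphi$, the first component of $\Phi(\varphi)$ is $-\kappa_1\varphi'(c_1)\ne0$.
\par\noindent
b) Take $L$ and $\Theta_n$ from Lemma~\ref{LGrow}, extend $\Theta_n$ periodically, and set
\[ \nu=\Big\lfloor\frac{N-1}L\Big\rfloor,\qquad\varepsilon=Mh\,\frac{\min_n\bar h_n}{\max_n\|\Theta_n\|_\infty}.\]
Choose $U_n=\varepsilon h_n^{-1}\Theta_n\eins$ for $1\le n\le\nu L$, and $U_n=0$ in all other steps.
These controls are feasible.
By \eqref{norm}, $Y_0=\eins$ and $y_h(T)=\eins\T B(\sigma_N)Y_{N-1}=\eins\T AY_{N-1}$.
Since $\eins\T AY_n$ does not change in steps with $U_n=0$, we get $y_h(T)=\eins\T A\,{\cal M}(\varepsilon)^\nu\eins$.
For large $N$, the number $\nu$ is at least a fixed positive multiple of $T/h$, and \eqref{gain} follows from \eqref{grow}.
\qed
\par
For fixed $h$, the solution grows exponentially in $T$, however small $M$ is.
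So the difficulty cannot be removed by a better choice of norm.
\begin{remark}
If $|y(T)|^2$ is to be maximized in \eqref{test}, the discrete optimal value is too large by at least $2\delta M^2Th$, regardless of how large $r$ and $q$ are.
Next, consider minimizing $-|y(T)|^2+\alpha\int_0^Tu^2\,dt$ with $\alpha>0$, whose only solution is $u=0$.
For the controls above, the discrete penalty is $\alpha\sum_{n,j}h_n\kappa_jU_{nj}^2\le\alpha M^2T\sum_j|\kappa_j|$.
Letting the amplitude $M$ tend to zero shows that $U=0$ is not a local minimizer of the discrete problem if $\alpha\sum_j|\kappa_j|<2\delta h$.
Thus the regularization parameter imposes a stepsize restriction.
This is consistent with the convergence theory in \cite{LS24}, where the problem is fixed and $h\to0$.
\end{remark}
\begin{remark}
The pulcherrima triplets in \cite{LS24,LS25} have $\cc\T=(0,\frac13,\frac23,1)$, $K=\frac18\diag(1,3,3,1)$ and
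\[ A=\frac14\begin{pmatrix}4&0&0&0\\-9&9&0&0\\9&-18&9&0\\-4&9&-9&4\end{pmatrix}.\]
On a uniform grid, take $\xi_1=(0,1,1,0)\T$, $\xi_2=(\frac14,0,0,0)\T$, and $\xi_n=0$ otherwise.
Condition \eqref{OBv} with $\varphi=-\frac92t(1+t)$ gives $B(1)\xi_1=\frac9{16}(1,-3,3,-1)\T$.
Hence $Q(\xi)=0+\frac1{16}-\frac9{64}=-\frac5{64}$, for any choice of the free parameter in $B(1)$.
\end{remark}
Part a) of Theorem~\ref{TStruct} and the argument with the first component also limit what can be gained from grid-dependent coefficients.
\begin{corol}\label{CVar}
No periodic scheme \eqref{P1}, \eqref{P2} of order $r\ge5$ with lower triangular matrices $A_n$ is passive.
If such a scheme is strongly zero-stable, it exhibits the growth \eqref{grow}.
\end{corol}
This class of schemes includes the LSRK methods $Y_n=\bar B_nY_{n-1}+h_n\bar K_nF(Y_n)$ of \cite{LS26} on periodic grids, provided that the weights $e_s\T\bar K_n$ are nonzero.
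These methods have $c_s=1$ and $e_s\T\bar B_n=e_s\T$, so \eqref{P2} holds with $K_n=\diag(e_s\T\bar K_n)$, $A_n=K_n\bar K_n^{-1}$ and $B_n=A_n\bar B_n$.

\section{A contractive 3-stage triplet}\label{SDrei}
We now show that the pair $(3,2)$ is possible.
By Theorem~\ref{TStage}, it needs three stages at least, and by Theorem~\ref{TStruct} we must have $A\cc=K\eins$.
We choose
\begin{align}\label{drei1}
 \cc=\begin{pmatrix}1/6\\2\\1/2\end{pmatrix},\quad
 K=\frac1{66}\diag(9,2,55),\quad
 A=\frac1{33}\begin{pmatrix}27&0&0\\-6&1&0\\-48&4&55\end{pmatrix}.
\end{align}
One node lies outside $[0,1]$, which is admitted in \cite{LS24}.
With the vectors
\[ a=\frac1{33}(27,-5,11)\T,\quad w=\frac1{33}(-27,5,55)\T,\quad d=\frac1{11}(18,4,-22)\T,\]
the remaining coefficients are
\begin{align}\label{drei2}
 B(\sigma)=aw\T-\frac{\sigma^2}{72}dd\T,\quad A_0=A+\frac1{72}dd\T,\quad A_N=A,\quad K_0=K_N=K.
\end{align}
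\begin{theorem}\label{TDrei}
The triplet \eqref{drei1}, \eqref{drei2} satisfies \eqref{norm}--\eqref{OBN} with $(r,q)=(3,2)$ for all $\sigma>0$.
Consider any grid with $0<\sigma_n\le2$.
Then \eqref{Qdef} holds for the standard method.
Moreover, let $f$ be continuous in $y$ with $\langle f(y,u)-f(\hat y,u),y-\hat y\rangle\le0$ for all $y,\hat y$ and $u\in U_{ad}$.
Then all steps are uniquely solvable, and two solutions with the same stage controls satisfy
\[ \|y_h(T)-\hat y_h(T)\|\le\|y_0-\hat y_0\|.\]
\end{theorem}
{\bf Proof:}
Direct multiplication shows that
\[ \Phi(1)=a,\quad\Phi(t)=0,\quad\Phi(t^2)=-\tfrac1{72}d,\qquad\Psi(1)=w,\quad\Psi(t-1)=0,\]
and, for $\varphi\in\Pol_3$ and $\psi\in\Pol_2$,
\[ w\T\varphi(\cc)=\varphi(1),\qquad d\T\varphi(\cc)=\tfrac12\varphi'',\qquad a\T\psi(\cc)=\psi(0).\]
These identities give \eqref{norm}--\eqref{OBN}.
They also show that $a,w,d$ are linearly independent.
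Comparing entries, one finds
\begin{align}\label{sym}
 A+A\T=aa\T+ww\T+\tfrac19dd\T.
\end{align}
Hence $A$ and $A_0$ have positive definite symmetric parts.
Since $K$ is positive definite, the step equations are defined by continuous strongly monotone maps and have unique solutions.
\par
Let $E(Y)=\|w\T Y\|^2+\frac1{18}\|d\T Y\|^2$.
By \eqref{sym},
\begin{align*}
 2\langle Y,AY-B(\sigma)\bar Y\rangle=&\;E(Y)-E(\bar Y)+\|a\T Y-w\T\bar Y\|^2\\
 &+\frac1{18}\Big(\|d\T Y\|^2+\|d\T\bar Y\|^2+\frac{\sigma^2}2\langle d\T Y,d\T\bar Y\rangle\Big).
\end{align*}
For $\sigma\le2$, the right-hand side is at least $E(Y)-E(\bar Y)$, and summation proves \eqref{Qdef}.
In the same way, $2\langle Y,A_0Y-a\otimes y\rangle\ge E(Y)-\|y\|^2$.
If the differences $Y_n-\hat Y_n$ and $y_0-\hat y_0$ are inserted, the left-hand sides are nonpositive by the assumption on $f$.
Therefore
\[ \|y_h(T)-\hat y_h(T)\|^2\le E(Y_N-\hat Y_N)\le\ldots\le E(Y_0-\hat Y_0)\le\|y_0-\hat y_0\|^2.\qed\]
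\par
Since $A^{-1}d=(2,24,-\frac65)\T$, the matrix $A^{-1}B(\sigma)$ has the eigenvalues $1$, $0$, $-\sigma^2/5$, with eigenvectors independent of $\sigma$.
So the method is also strongly zero-stable for $\sigma_n\le2$.
Its reflection has orders $(2,3)$ and is passive for $\sigma_n\ge\frac12$.
Together with Theorem~\ref{TBar}, we obtain
\begin{corol}\label{CExact}
A standard method of orders $(r,q)$ with lower triangular $A$ and nonsingular diagonal $K$ which is passive on some non-uniform periodic grid exists if and only if $\max\{r,q\}\le3$ and $\min\{r,q\}\le2$.
\end{corol}

\section{A-stable triplets of arbitrary order}\label{SAst}
The controls in Theorem~\ref{TBar} are allowed to vary within a step.
We now show that this freedom is essential.
We construct triplets which, for linear problems with one matrix per step, reproduce a prescribed one-step method exactly.
The idea of hiding all other modes is related to inherent Runge-Kutta stability \cite{BW03} and to weak stage order \cite{BKSS}.
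Here it has to be realized for state and adjoint together and for all stepsize ratios.
\par
The prescribed stability function has a single real pole,
\begin{align}\label{Rdef}
 R(z)=\sum_{j=1}^\mu\frac{b_j\lambda^{j-1}}{(\lambda-z)^j}=e^z+O(z^{2r}),\qquad\lambda>0,\quad b\in\R^\mu.
\end{align}
\begin{theorem}\label{TEmb}
Let $r\ge2$, let $R$ satisfy \eqref{Rdef}, and set $s=\mu+2r$.
Let $c_j$ and $\kappa_j>0$ be the distinct nodes and the weights of any $s$-point quadrature rule for $[0,1]$ which is exact on $\Pol_{2r-1}$.
Then there is a triplet with these data, $K_0=K_N=K$ and lower triangular $A$, which satisfies \eqref{norm}--\eqref{OBN} with $q=r$ for all $\sigma>0$.
All eigenvalues of $K^{-1}A_0$, $K^{-1}A$, $K^{-1}A_N$ equal $\lambda$, and the following holds.
\par\noindent
a) The matrix $(A-zK)^{-1}B(\sigma)$, $z\ne\lambda$, has the characteristic polynomial $\zeta^{s-1}(\zeta-R(z))$.
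\par\noindent
b) If $f(Y_{nj},U_{nj})=J_nY_{nj}$ and $\lambda$ is not an eigenvalue of $h_nJ_n$, then on every grid
\[ y_h(T)=R(h_NJ_N)\cdots R(h_0J_0)\,y_0.\]
c) For every interval $[\underline\sigma,\bar\sigma]\subset(0,\infty)$ and every $\tilde\gamma>0$, there is a matrix $W$ with
\[ W^{-1}A^{-1}B(\sigma)W=\diag\big(1,B_{se}(\sigma)\big),\quad\|B_{se}(\sigma)\|_\infty\le\tilde\gamma,\quad\sigma\in[\underline\sigma,\bar\sigma].\]
\end{theorem}
{\bf Proof:}
{\em Step 1: the one-step part.}
Let $\Lambda\in\R^{\mu\times\mu}$ be bidiagonal, with diagonal entries $\lambda$ and subdiagonal entries $-\lambda$.
Then $R(z)=b\T(\Lambda-zI)^{-1}e_1$, and \eqref{Rdef} means that $b\T\Lambda^{-j-1}e_1=1/j!$ for $0\le j<2r$.
For $\varphi,\psi\in\Pol_r$, define
\[ S\varphi=\sum_{j\ge0}\varphi^{(j)}(0)\,\Lambda^{-j-1}e_1,\qquad
 S^\dagger\psi=\sum_{i\ge0}(-1)^i\psi^{(i)}(1)\,(\Lambda\T)^{-i-1}b.\]
Telescoping and Taylor's formula give
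\begin{align}\label{Sid}
 \begin{array}{ll}
 \Lambda S\varphi-S\varphi'=\varphi(0)\,e_1,&\quad b\T S\varphi=\varphi(1),\\[1mm]
 \Lambda\T S^\dagger\psi+S^\dagger\psi'=\psi(1)\,b,&\quad e_1\T S^\dagger\psi=\psi(0).
 \end{array}
\end{align}
Since $\int_0^1(1-t)^it^j\,dt=i!\,j!/(i+j+1)!$, we also have
\begin{align}\label{Gram}
 (S^\dagger\psi)\T S\varphi=\int_0^1\varphi\psi\,dt=\psi(\cc)\T K\varphi(\cc).
\end{align}
In particular, $S$ and $S^\dagger$ are injective.
\par
{\em Step 2: a triangular change of variables.}
Split the stages into three consecutive groups of sizes $r,\mu,r$.
Let $\cc_{[i]}$, $K_{[i]}$, $V_{[i]}$ be the corresponding blocks of $\cc$, $K$ and $V=(\eins,\cc,\ldots,\cc^{r-1})$.
The blocks $V_{[1]}$ and $V_{[3]}$ are nonsingular.
Identify $S$ and $S^\dagger$ with their matrices in the monomial basis.
Let $X$ be the block lower triangular matrix with identities on the diagonal and
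\begin{align*}
 &X_{21}=(V_{[2]}-S)V_{[1]}^{-1},\qquad
 X_{32}\T=(S^\dagger-K_{[2]}V_{[2]})(K_{[3]}V_{[3]})^{-1},\\
 &X_{31}=(V_{[3]}-X_{32}S)V_{[1]}^{-1}.
\end{align*}
We claim that
\begin{align}\label{Xid}
 X^{-1}\varphi(\cc)=\begin{pmatrix}\varphi(\cc_{[1]})\\S\varphi\\0\end{pmatrix},\qquad
 X\T K\psi(\cc)=\begin{pmatrix}0\\S^\dagger\psi\\K_{[3]}\psi(\cc_{[3]})\end{pmatrix}.
\end{align}
This holds by construction, except for the first block $Z$ of $X\T KV$.
Now
\[ V\T KV=(X\T KV)\T(X^{-1}V)=Z\T V_{[1]}+(S^\dagger)\T S,\]
and \eqref{Gram} gives $Z=0$.
\par
{\em Step 3: the coefficients.}
Write $\varphi_+(t)=\varphi(1+\sigma t)$ and $\varphi_-(t)=\varphi((t-1)/\sigma)$.
These two substitutions are inverse to each other.
Using fixed left inverses of $S$ and $S^\dagger$, define matrices $C(\sigma),C_0\in\R^{r\times\mu}$ and $C^\dagger(\sigma),C_N\in\R^{\mu\times r}$ such that
\begin{align*}
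 C(\sigma)S\varphi_-&=(\lambda\varphi-\varphi')(\cc_{[1]})=-C_0S\varphi,\\
 C^\dagger(\sigma)\T S^\dagger\psi_+&=K_{[3]}(\lambda\psi+\psi')(\cc_{[3]})=-C_N\T S^\dagger\psi.
\end{align*}
They depend continuously on $\sigma>0$.
We set
\begin{align*}
 &\tilde A=\begin{pmatrix}\lambda I&0&0\\0&\Lambda&0\\0&0&\lambda I\end{pmatrix},&&
 \tilde B(\sigma)=\begin{pmatrix}0&C(\sigma)&0\\0&e_1b\T&C^\dagger(\sigma)\\0&0&0\end{pmatrix},\\
 &\tilde A_0=\begin{pmatrix}\lambda I&C_0&0\\0&\Lambda&0\\0&0&\lambda I\end{pmatrix},&&
 \tilde A_N=\begin{pmatrix}\lambda I&0&0\\0&\Lambda&C_N\\0&0&\lambda I\end{pmatrix}.
\end{align*}
Define $A=KX\tilde AX^{-1}$, and $B(\sigma),A_0,A_N$ in the same way.
Finally, let $a=KX(0,e_1\T,0)\T$ and $w=X\mT(0,b\T,0)\T$.
Then $A$ is lower triangular, and the statement on the eigenvalues is clear.
\par
By \eqref{Sid} and \eqref{Xid}, both sides of \eqref{OBv}, and both sides of \eqref{OBa}, are equal to
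\[ KX\begin{pmatrix}(\lambda\varphi-\varphi')(\cc_{[1]})\\\varphi(0)\,e_1\\0\end{pmatrix}\quad\mbox{and}\quad
 X\mT\begin{pmatrix}0\\\psi(1)\,b\\K_{[3]}(\lambda\psi+\psi')(\cc_{[3]})\end{pmatrix},\]
respectively.
The block $C_0$ cancels the top entry of the first vector, and $C_N$ cancels the bottom entry of the second.
This gives the first conditions in \eqref{OB0} and \eqref{OBN}.
The other conditions there follow from the zero blocks in \eqref{Xid} and from $b\T S\varphi=\varphi(1)$.
Moreover, $\eins\T A\eins=b\T\Lambda^{-1}e_1=1$, and the rest of \eqref{norm} is the case $\varphi=\psi=1$ of \eqref{OB0}, \eqref{OBN}.
\par
{\em Step 4: stability.}
The matrix in a) is similar, by means of $X$, to $(\tilde A-zI)^{-1}\tilde B(\sigma)$.
This matrix is block upper triangular with the diagonal blocks $0$, $(\Lambda-zI)^{-1}e_1b\T$, $0$, which proves a).
\par
For b), write $X^{-1}Y_n=(x_n^{[1]},x_n^{[2]},x_n^{[3]})$.
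In every step, including both boundary steps, the third block equation gives $x_n^{[3]}=0$.
The second one then reads
\begin{align}\label{core}
 (\Lambda\otimes I-I\otimes h_nJ_n)\,x_n^{[2]}=e_1\otimes\eta_{n-1},\qquad\eta_n:=b\T x_n^{[2]},
\end{align}
where $\eta_{-1}=y_0$.
Hence $\eta_n=R(h_nJ_n)\eta_{n-1}$, and $y_h(T)=\eta_N$.
\par
For c), note that the middle block $\Lambda^{-1}e_1b\T$ at $z=0$ is a projector of rank one which does not depend on $\sigma$.
So the matrices $A^{-1}B(\sigma)$ can be triangularized simultaneously, and their eigenvalues are $1,0,\ldots,0$.
All of them fix $\eins$ and leave the complementary hyperplane $\{x:\eins\T Ax=0\}$ invariant.
Their restrictions to this hyperplane are therefore strictly triangular in a common basis.
A diagonal scaling of this basis makes them as small as we like, uniformly on $[\underline\sigma,\bar\sigma]$.
\qed
\begin{corol}\label{CAstab}
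For every $r\ge2$, there is an A-stable Peer triplet of orders $(r,r)$ with lower triangular $A$, positive weights, nodes in $(0,1)$ and $s\le C_\ast r$ stages, where $C_\ast$ is an absolute constant.
If $f(Y_{nj},U_{nj})=J_nY_{nj}$ with $\langle J_ny,y\rangle\le0$ for all $y$, then $\|y_h(T)\|\le\|y_0\|$ on every grid.
For such problems, any product of the propagation matrices of consecutive standard steps is bounded by a constant which depends only on the triplet and on the first and last stepsize ratio in the product.
\end{corol}
{\bf Proof:}
Apply Theorem~\ref{TEmb} to the Gauss rule and the function $R$ of Lemma~\ref{LRat}, for which $|R(z)|\le1$ in the left half-plane.
By von Neumann's theorem \cite[Section~IV.11]{HW}, this bound and $\langle J_ny,y\rangle\le0$ imply $\|R(h_nJ_n)\|\le1$.
So parts a) and b) give A-stability and contractivity.
\par
Now apply a product of propagation matrices to an arbitrary vector.
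All resolvents involved are uniformly bounded, since $\|(\lambda I-h_nJ_n)^{-1}\|\le1/\lambda$.
After the first factor, the third block vanishes, and the other two are bounded in terms of the first ratio.
From then on, \eqref{core} holds and bounds the second block.
The first block does not influence later steps.
In the last step, it equals $(\lambda I-h_nJ_n)^{-1}C(\sigma_n)x_{n-1}^{[2]}$.
\qed
\begin{remark}
By Theorem~\ref{TStage}, at least $2r-2$ stages are needed, so the linear growth of $s$ is optimal.
The constant $C_\ast$ obtained in the Appendix is very large and has no practical value.
For low orders, one should use known stability functions instead.
For instance, the L-stable function of order five with $\mu=5$ in \cite[Section~IV.6]{HW} gives an A-stable triplet of orders $(3,3)$ with positive weights and 11 stages.
We do not know whether four stages suffice.
\end{remark}

\section{Summary}\label{SSum}
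For Peer triplets with a fixed lower triangular matrix $A$ and a fixed nonsingular diagonal matrix $K$, we have determined which orders are compatible with passivity on non-uniform periodic grids.
The maximal pairs are $(3,2)$ and $(2,3)$, and both are attained with three stages.
Beyond them, every strongly zero-stable method allows the optimizer to create energy in a conservative system, even with controls of arbitrarily small amplitude.
Grid-dependent triangular coefficients subject to \eqref{P2} can raise the bound for the state order to four at most, and we have not decided whether four is attained.
\par
If the control is constant within each step, there is no such restriction for dissipative bilinear systems.
A-stability, positive weights and uniform zero-stability on any prescribed interval of stepsize ratios are compatible at every order, with a number of stages that grows linearly.
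We have not optimized the error constants of the new triplets, and their practical efficiency remains to be tested.

\begin{appendix}
\section{A-acceptable functions with one real pole}
We damp a Taylor polynomial with the maximally flat binomial filter of Herrmann \cite{He71}.
\begin{lemma}\label{LRat}
Let $\ell=10^8$.
For every $r\ge1$, there is a function \eqref{Rdef} with $\mu\le2(\ell+1)r$ and $|R(z)|\le1$ for $\mbox{\rm Re}\,z\le0$.
\end{lemma}
{\bf Proof:}
Set $\nu=\ell r$, $\lambda=2\nu$ and
\[ v=\frac z{z-\lambda},\qquad\zeta=1-2v=\frac{\lambda+z}{\lambda-z},\qquad x=-\frac{v^2}\zeta.\]
For $|v|<\frac12$, the function
\[ \omega(v):=e^z\zeta^{-\nu}=\exp\Big(2\nu\sum_{j\ge3}\Big(\frac{2^{j-1}}j-1\Big)v^j\Big)\]
has a power series with nonnegative coefficients.
At $v=\frac14$, the sum in the exponent equals $\frac12\log2-\frac13<4^{-3}$.
Hence $\omega(\rho)\le\exp(2\nu\rho^3)$ for $0\le\rho\le\frac14$.
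In particular, $\omega(\rho_0)\le e^{2r}$ for $\rho_0=\ell^{-1/3}$.
Let $\tau$ be the Taylor polynomial of $\omega$ of degree $2r-1$, and define
\[ H(x)=\sum_{j<r}{\nu\choose j}x^j(1-x)^{\nu-j},\qquad
 R=\zeta^\nu H(x)\,\tau(v)=\tau(v)\sum_{j<r}{\nu\choose j}(-v^2)^j(1-v)^{2\nu-2j}.\]
This is a real polynomial in $1-v=\lambda/(\lambda-z)$ of degree less than $2\nu+2r$ without constant term.
Since $H(x)=1+O(x^r)$, we have $R=e^z+O(z^{2r})$.
So $R$ has the form \eqref{Rdef}.
\par
By the maximum principle, it remains to bound $R$ on the imaginary axis.
There, $|\zeta|=|e^z|=1$ and $x=\rho^2\in[0,1)$ with $\rho=|v|$.
Thus $|R|=H(x)|\tau(v)|$, and $H(x)$ is the probability that a binomial variable with mean $\nu x$ is less than $r$.
\par
Let $x\le2/\ell$.
Then $\rho\le\rho_0$ and $|\omega(v)|=1$.
Since $\ell\ge e^{18}$ and $(1-x)^\nu\ge e^{-2\nu x}\ge e^{-4r}$,
\[ |\tau(v)|-1\le\omega(\rho_0)\Big(\frac\rho{\rho_0}\Big)^{2r}\le(e^2\ell^{2/3}x)^r\le(e^{-4}\ell x)^r
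 \le{\nu\choose r}x^r(1-x)^{\nu-r}\le1-H(x).\]
Hence $|R|\le H(2-H)\le1$.
\par
Let $x>2/\ell$.
Then $r<\nu x/2$, and Chernoff's bound gives $H(x)\le e^{-\nu x/8}$.
If $\rho\le\frac1{16}$, then $|\tau(v)|\le\omega(\rho)\le e^{2\nu\rho^3}\le e^{\nu x/8}$.
If $\frac1{16}<\rho<1$, then
\[ |\tau(v)|\le\omega(\rho_0)\rho_0^{-2r}\le(e^2\ell^{2/3})^r\le e^{\ell r/2048}\le e^{\nu x/8}.\]
In both cases, $|R|\le1$.
\qed
\end{appendix}

\end{document}
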